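\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Forward Invariance for Nonsmooth Barrier Functions in Signal Temporal Logic Based Control
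}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Wiltz and Dimarogonas encode Signal Temporal Logic (STL) tasks with disjunctions in a nonsmooth time-varying barrier function and obtain a controller from a family of quadratic programs. Their main theorem states that the controller renders the safe set forward invariant, and that the barrier function is a control barrier function (CBF). We give a short proof of the first statement for all Carath\'eodory solutions of the closed loop. It needs none of their three standing assumptions, no continuity of the input and no generalized gradients. The second statement is false as printed, as a planar example shows. We prove the CBF inequality in two cases: when the controller is defined on the safe set, and when their assumptions hold with the first-order condition extended to convex combinations of conjoined active predicates. This extension is automatic for fully actuated systems.
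\end{abstract}

\section{Introduction}

Tasks for autonomous systems often leave a choice: a robot may have to reach \emph{one of two} charging stations before a deadline \emph{and} stay in its workspace meanwhile. Signal Temporal Logic (STL) \cite{Maler} expresses such tasks, and time-varying control barrier functions (CBF) turn them into constraints on the input \cite{Lindemann2019,Lindemann2020}. To include disjunctions, Wiltz and Dimarogonas \cite{Wiltz} build a barrier function $b_0$ from nested minima and maxima. Their controller solves one quadratic program for each active predicate and applies the cheapest solution. Their main result \cite[Thm.~8]{Wiltz} asserts that this keeps $b_0$ nonnegative and that $b_0$ is a CBF. The proof passes through feasibility of the programs, almost everywhere continuity of the input, one-sided differentiability of solutions, and equivalence with a nonsmooth optimization problem.

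Other invariance proofs for Boolean compositions use Clarke's generalized gradient and a nonsmooth chain rule \cite{Glotfelter,Alyaseen,Ong}, or a locally Lipschitz controller that also enforces nearly active constraints \cite{Kamaldar}. For STL tasks, \cite{DeCarli} imposes the barrier inequality on all active components. The controller of \cite{Wiltz} is discontinuous, and it deliberately does not enforce all active components of a disjunction.

In this paper, we prove invariance directly. Along a trajectory, two functions have the same derivative at almost every time at which they have the same value. A constraint on one active predicate is therefore a constraint on $b_0$ itself, and it makes $\min\{0,b_0\}$ nondecreasing. None of the four intermediate steps above is needed.

The CBF statement cannot be proved at its printed strength, because it is false (Example~\ref{ex:counter}). We show that the CBF inequality holds if the controller is defined on the safe set, which \cite{Wiltz} takes as established when stating the theorem. We also derive it, by one application of Farkas' lemma, from the assumptions of \cite{Wiltz} and a joint first-order condition. That condition is automatic for fully actuated systems.

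The tools are classical. The fact about derivatives is the elementary core of the theory of nonpathological Lyapunov functions, which is applied to Carath\'eodory systems in \cite{Bacciotti} and to max-min functions in \cite{DellaRossa}. Using the sign of $\alpha$ in place of a comparison lemma follows \cite[Thm.~3.1]{Alyaseen}. Farkas' lemma is the usual test for compatibility of several CBFs, see \cite[Lemma~1]{Cohen}. The use of concavity and of a steep class $\calK$ function at maximum points comes from \cite{Lindemann2020,Wiltz}. Our contribution is the reduction of the theorem to these facts, and the correction of its second part.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} recalls the barrier function and the controller and states the results. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix and use no result of \cite{Wiltz}.

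\paragraph*{Notation} We write $L_fh=\frac{\partial h}{\partial x}f$ and $L_gh=\frac{\partial h}{\partial x}g$, $d_{\delta^+}$ for the right derivative in $\delta$, and a.e.\ for almost every(where). Class $\calK$ consists of the continuous, strictly increasing functions $\alpha$ on $\bbR_{\geq0}$ with $\alpha(0)=0$. Maximum points are local and need not be strict. As in \cite{Wiltz}, an empty minimum or maximum equals $0$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{System Dynamics}

On $\calT=[t_1,t_2]\subset\bbR_{\geq0}$, the state $x\in\calX\subseteq\bbR^n$ obeys
\begin{align}
\label{eq:system}
\dot x=f(x)+g(x)u,\qquad u\in\bbR^m,
\end{align}
with continuous $f$ and $g$. The system is \emph{fully actuated} if $g(x)$ has rank $n$ for all $x$.

\subsection{Nonsmooth Time-Varying Control Barrier Functions}

The \emph{safe set} of a function $b(t,x)$ is $\calC(t):=\{x\in\calX \mid b(t,x)\geq0\}$. We call a time $t<t_2$ \emph{regular} if $b(\cdot,x)$ is continuous at $t$ for every $x$.

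\begin{definition}[CBF]
\label{def:cbf}
The function $b$ is a \emph{CBF} if, for some $\alpha$ of class $\calK$, all regular $t$ and all $x\in\calC(t)$,
\begin{align}
\label{eq:cbf}
\sup_u D(u)\geq-\alpha(b(t,x)),
\end{align}
where $D(u):=d_{\delta^+}b\big(t+\delta,x+\delta(f(x)+g(x)u)\big)\big|_{\delta=0}$.
\end{definition}

\subsection{Signal Temporal Logic}

A predicate $p_k$ is true where $h_k(x)\geq0$. Each $h_k$ is continuously differentiable on an open set containing $\calX$. The tasks of \cite{Wiltz} are the formulas $\phi$ generated by
\begin{align*}
\psi&::=p \mid \psi_1\vee\psi_2 \mid \psi_1\wedge\psi_2,\\
\phi&::=\phi_1\vee\phi_2 \mid \phi_1\wedge\phi_2 \mid \calF_{[a,b]}\psi \mid \calG_{[a,b]}\psi \mid \psi_1\calU_{[a,b]}\psi_2,
\end{align*}
where $\calF$, $\calG$ and $\calU$ stand for \emph{eventually}, \emph{always} and \emph{until}. We need only this syntax.

\section{Main Results}
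\label{sec:main}

\subsection{The Barrier Function}

The construction of \cite{Wiltz} assigns a function $b_i$ to each node $i$ in the syntax tree of a task $\phi_0$. The root has index $0$. Nodes of type $\phi$ also receive a \emph{deactivation time} $\beta_i$.

\begin{itemize}[leftmargin=*]
\item R0: A leaf $k$ has $b_k=h_k$.
\item R1, R2: A conjunction (disjunction) of formulas $\psi$ takes the minimum (maximum) of its children.
\item R3, R4: An eventually or always node with child $j$ has $b_i=b_j+\gamma_i(t)$ for $t\leq\beta_i$, and $b_i=0$ afterwards. Here $\gamma_i$ is continuously differentiable and $\beta_i$ is fixed. Their choice does not matter for our proofs. For $\calG_{[a,b]}$, one takes $\gamma_i\leq0$ on $[a,b]$ and $\beta_i=b$.
\item R5: A conjunction of formulas $\phi$ retains the children $j$ with $t\leq\beta_j$ and takes their minimum. Its $\beta_i$ is the largest $\beta_j$ of all its children.
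\item R6: A disjunction of formulas $\phi$ retains the children that have been nonnegative along the trajectory up to and including time $t$. Its $\beta_i$ is the minimum of their $\beta_j$. It takes their maximum for $t\leq\beta_i$, and is $0$ afterwards.
\item R7: An until node is replaced by a conjunction of an always node and an eventually node.
\end{itemize}

From now on, $\calC(t)$ and regular times refer to $b_0$. If R6 occurs, then $b_0$ depends on a trajectory, which is arbitrary but fixed. In statements about a solution, it is that solution.

Each leaf $k$ has exactly one ancestor $i(k)$ of type R3 or R4, and we set
\begin{align*}
b^k(t,x):=h_k(x)+\gamma_{i(k)}(t).
\end{align*}
Every node of type R3--R6 vanishes for $t>\beta_i$. If $0<t\leq\beta_i$, a node of type R5 or R6 retains at least one child, and every retained child has $t\leq\beta_j$. Hence, for $0<t\leq\beta_0$, the function $b_0$ is a nested minimum and maximum of functions $b^k$. We call this expression the \emph{current tree}. For $t>\beta_0$, the current tree is empty and $b_0=0$. Let $T:=\sup\{t\in\calT\mid t\leq\beta_0\}$.

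The sets retained in R6 only shrink, and the $\beta_i$ take finitely many values. So the current tree changes finitely often, and all but finitely many times are regular. At a regular time $t$, we use the tree in force immediately after $t$. By continuity, it represents $b_0$ on some interval $[t,t+\varepsilon)$.

A function $h$ satisfies the \emph{first-order condition} at $x$ if
\begin{align}
\label{eq:fo}
L_gh(x)=0\ \Rightarrow\
\begin{cases}
x\text{ is a maximum point of }h,\\
L_fh(x)=0.
\end{cases}
\end{align}
The three standing assumptions of \cite{Wiltz} give the following.\footnote{Assumption~2 is printed in \cite{Wiltz} with $t>T$. This is a misprint, since $b_0\equiv0$ at those times. Our examples satisfy both versions.}

\begin{assumption}
\label{ass:pred}
Every $h_k$ is concave and satisfies \eqref{eq:fo} at all $x\in\calX$.
\end{assumption}

\begin{assumption}
\label{ass:max}
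There is $b_{\min}>0$ such that $b_0(t,x)>b_{\min}$ whenever $t<T$ and $x$ is a maximum point of $b_0(t,\cdot)$.
\end{assumption}

\begin{assumption}
\label{ass:alpha}
The class $\calK$ function $\alpha$ satisfies $\alpha(b_{\min})>-\dot\gamma_i(t)$ for all $i$ and all $t\in\calT$.
\end{assumption}

\subsection{The Controller and Its Guarantees}

Let $t$ be regular. A leaf $k$ of the current tree is \emph{active} at $(t,x)$ if every minimum and maximum on its branch is attained by the child on that branch. In particular, $b^k(t,x)=b_0(t,x)$. Two leaves are \emph{conjoined} if their branches split at a minimum, and \emph{disjoined} if they split at a maximum. The rate of change of $b^k$ under the input $u$ is
\begin{align*}
d_k(u):=L_fh_k(x)+L_gh_k(x)u+\dot\gamma_{i(k)}(t).
\end{align*}
Fix a positive definite matrix $Q$ and a class $\calK$ function $\alpha$. For each active $k$, the control law \cite[(16)--(17)]{Wiltz} considers the program
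\begin{subequations}
\label{eq:qp}
\begin{align}
\min_u\ & u^TQu\\
\label{eq:qp-grad}
\text{s.t. }& d_k(u)\geq-\alpha(b_0(t,x)),\\
\label{eq:qp-min}
& d_k(u)\leq d_l(u)\ \text{ for active $l$ conjoined with $k$},\\
\label{eq:qp-max}
& d_k(u)\geq d_l(u)\ \text{ for active $l$ disjoined from $k$}.
\end{align}
\end{subequations}
It applies a minimizer $u^*$ of least cost among the feasible programs, with ties broken arbitrarily. We say that the law is \emph{defined} at $(t,x)$ if one of the programs is feasible, or if the current tree is empty, in which case any input is allowed.

Outside $\calC(t)$, \eqref{eq:qp-grad} evaluates $\alpha$ at a negative number. We allow any extension with $\alpha(s)\leq0$ for $s<0$. Leaving the law undefined there would only remove solutions, so that reading is covered too.

A \emph{closed-loop solution} is, as in \cite{Wiltz}, a Carath\'eodory solution. This is an absolutely continuous $\varphi:[t_0,t_e]\to\calX$, with $[t_0,t_e]\subseteq\calT$, such that for a.e.\ $t$ the law is defined at $(t,\varphi(t))$ and $\dot\varphi=f(\varphi)+g(\varphi)u^*$. The input at the finitely many times where the tree changes is thus irrelevant.

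The proof of invariance rests on one classical observation.

\begin{lemma}
\label{lem:ties}
Let $y$ and $z$ be a.e.\ differentiable real functions on an interval. Then $\dot y(t)=\dot z(t)$ for a.e.\ $t$ with $y(t)=z(t)$.
\end{lemma}

For the CBF property, Assumption~\ref{ass:pred} is not enough. It concerns one predicate at a time, whereas conjoined predicates must be served by the same input. Its joint version, which is not in \cite{Wiltz}, is as follows.

\begin{assumption}
\label{ass:joint}
For all regular $t$ and all $x\in\calC(t)$, condition \eqref{eq:fo} holds at $x$ for every convex combination of functions $h_k$ whose leaves are active and pairwise conjoined.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let $b_0$ be constructed by R0--R7.
\begin{enumerate}[(i)]
\item The control law \eqref{eq:qp} renders $\calC(t)$ forward invariant: every closed-loop solution with $\varphi(t_0)\in\calC(t_0)$ satisfies $\varphi(t)\in\calC(t)$ for all $t\in[t_0,t_e]$.
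\item If the law is defined for all regular $t$ and all $x\in\calC(t)$, then $b_0$ is a CBF.
\item If Assumptions~\ref{ass:max}--\ref{ass:joint} hold, then $b_0$ is a CBF.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) use none of Assumptions~\ref{ass:pred}--\ref{ass:joint}. In two cases, the assumptions of \cite{Wiltz} also suffice for (iii).

\begin{corollary}
\label{cor:full}
Let Assumptions~\ref{ass:pred}--\ref{ass:alpha} hold. If \eqref{eq:system} is fully actuated, or if $\phi_0$ contains neither $\wedge$ nor $\calU$, then $b_0$ is a CBF.
\end{corollary}

\begin{remark}[Solutions]
Like the argument in \cite{Wiltz}, part (i) starts from a given solution. We do not claim that one exists, and under Assumptions~\ref{ass:pred}--\ref{ass:alpha} there may be none (Example~\ref{ex:counter}). We make no claim about Filippov solutions, for which enforcing only active constraints can be unsafe \cite[Ex.~4.4]{Alyaseen}. Whether $b_0\geq0$ certifies the task is a separate question \cite[Thm.~3]{Wiltz} that we do not treat.
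\end{remark}

\begin{remark}[Jumps]
Definition~\ref{def:cbf} is the inequality of \cite[Def.~2]{Wiltz}. There it is stated for piecewise smooth functions whose jumps before $T$ are upward. Piecewise smoothness of $b_0$ is evident from the current tree. Without R6, so is the jump condition, since deactivation only removes arguments from minima. Dropping a disjunct in R6 can lower $b_0$ at states away from the trajectory, so we leave the jump condition out of the definition. The proof of (i) establishes what is needed along the trajectory.
\end{remark}

\begin{remark}[Necessity]
For tasks without disjunctions on an open $\calX$, Assumption~\ref{ass:joint} is necessary if \eqref{eq:cbf} is to hold, with the given $\alpha$, for every drift $f$. Indeed, Assumptions~\ref{ass:pred}--\ref{ass:alpha} then do not depend on $f$. Suppose that they hold and that Assumption~\ref{ass:joint} fails at $(t,x)$ for $h=\sum_k\lambda_kh_k$. Then $L_gh(x)=0$, and $\xi:=\frac{\partial h}{\partial x}(x)\neq0$ by concavity. For the constant drift $f=-c\,\xi^T$ and every $u$,
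\begin{align*}
D(u)\leq\textstyle\sum_k\lambda_kd_k(u)=-c\|\xi\|^2+\sum_k\lambda_k\dot\gamma_{i(k)}(t),
\end{align*}
because $D(u)$ is the minimum of the active $d_k(u)$. This violates \eqref{eq:cbf} for large $c$.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example shows that the CBF statement of \cite[Thm.~8]{Wiltz} needs an additional hypothesis.

\begin{example}
\label{ex:counter}
Let $\calX=\bbR^2$, $\calT=[0,1]$, $\dot x_1=-1$, $\dot x_2=u$, and
\begin{align*}
\phi_0=\calG_{[0,1]}(x_1+x_2\geq0\ \wedge\ x_1-x_2\geq0)
\end{align*}
with $\gamma\equiv0$. Then $b_0=x_1-|x_2|$. The predicates are linear with $L_gh_k=\pm1$, the function $b_0$ has no maximum point, and $\dot\gamma=0$. So all assumptions of \cite{Wiltz} hold. At the origin, however,
\begin{align*}
\sup_uD(u)=\sup_u\,(-1-|u|)=-1<0=-\alpha(b_0)
\end{align*}
for every $\alpha$, and $b_0$ is not a CBF. Moreover, every trajectory with $x(0)=0$ has $b_0\leq-t$. No input keeps it safe, and by (i) no closed-loop solution starts there. Assumption~\ref{ass:joint} fails for $(h_1+h_2)/2=x_1$.
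\end{example}

The second example shows why we do not prove (iii) through feasibility of \eqref{eq:qp}.

\begin{example}
\label{ex:infeasible}
Let $\calX=\bbR$, $\calT=[0,2]$, $\dot x=u$, and
\begin{align*}
\phi_0=\calG_{[1,2]}\big((2x\geq0\ \vee\ -x\geq0)\ \wedge\ x\geq0\big)
\end{align*}
with $\gamma(t)=1-t$. Then $b_0=x+1-t$. The assumptions of \cite{Wiltz} hold with $\alpha(s)=s$ and $b_{\min}=2$, and $b_0$ is a CBF. At $(t,x)=(1,0)$ all three leaves are active, with
\begin{align*}
d_1=2u-1,\qquad d_2=-u-1,\qquad d_3=u-1.
\end{align*}
Constraints \eqref{eq:qp-grad} and \eqref{eq:qp-min} require $\frac12\leq u\leq0$ for $k=1$, $0\leq u\leq-1$ for $k=2$, and $1\leq u\leq0$ for $k=3$. All three programs are infeasible, although $D(1)=0=-\alpha(b_0)$. Thus the feasibility and equivalence claims \cite[Lemma~4, Prop.~7]{Wiltz} fail even for an integrator. Still, $\varphi(t)=t-1$ is a closed-loop solution through this point, because for $t\neq1$ only the third leaf is active and $u^*=1$.
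\end{example}

\section{Conclusion}
\label{sec:conclusion}

Along Carath\'eodory solutions, the controller of Wiltz and Dimarogonas is safe because $\min\{0,b_0\}$ cannot decrease. Of the programs \eqref{eq:qp}, only the constraint \eqref{eq:qp-grad} for one active leaf enters this argument. The CBF inequality does not follow from their assumptions alone. It holds if the controller is defined on the safe set, or if a joint first-order condition is added to those assumptions, which for fully actuated systems is no restriction.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
A zero of $y-z$ at which the derivative exists and is nonzero is an isolated zero. A subset of $\bbR$ has at most countably many isolated points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The functions $y_k(t):=b^k(t,\varphi(t))$ are absolutely continuous. We show that
\begin{align*}
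v(t):=\min\{0,b_0(t,\varphi(t))\}
\end{align*}
is nondecreasing. Since $v(t_0)=0$, this gives $v\equiv0$.

Let $\calA$ be the set of nodes of type R3 or R4 that have no ancestor of type R6. Nodes of type R6 are nonnegative along $\varphi$ by definition, and deactivated nodes vanish. Neither kind contributes to $v$, so unfolding R5 gives
\begin{align*}
v(t)=\min\big(\{0\}\cup\{b_i(t,\varphi(t))\mid i\in\calA,\ t\leq\beta_i\}\big).
\end{align*}
Each entry is a nested minimum and maximum of functions $y_k$, and it is removed after a fixed time $\beta_i$. Hence $v$ is absolutely continuous apart from finitely many upward jumps. It remains to show $\dot v\geq0$ a.e.

For a.e.\ $t$ with $v(t)=0$, Lemma~\ref{lem:ties} gives $\dot v(t)=0$. For a.e.\ $t$ with $v(t)<0$, the input satisfies \eqref{eq:qp-grad} for some leaf $k$ with $y_k(t)=b_0(t,\varphi(t))=v(t)$. Applying Lemma~\ref{lem:ties} to the finitely many pairs $(v,y_k)$, we obtain for a.e.\ such $t$
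\begin{equation*}
\dot v(t)=\dot y_k(t)=d_k(u^*)\geq-\alpha(v(t))\geq0.\qedhere
\end{equation*}
\end{proof}

For (iii) we use Farkas' lemma \cite[Sec.~7.3]{Schrijver}: if a finite system $a_ku+c_k\geq0$ has no solution $u\in\bbR^m$, then there are $\lambda_k\geq0$ with $\sum_k\lambda_k=1$, $\sum_k\lambda_ka_k=0$ and $\sum_k\lambda_kc_k<0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Fix a regular $t$ and $x\in\calC(t)$, and put $r:=b_0(t,x)$. If the current tree is empty, \eqref{eq:cbf} reads $0\geq0$. Otherwise $t<T$. Delete from each minimum and maximum the children that do not attain it at $(t,x)$. By continuity, the remaining expression $M$ in the active leaves still equals $b_0(\tau,x')$ for $(\tau,x')$ near $(t,x)$ with $\tau\geq t$. All its leaves have the value $r$ at $(t,x)$. Right difference quotients therefore commute with $M$, and
\begin{align}
\label{eq:D}
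D(u)=M\big((d_k(u))_k\big).
\end{align}

(ii) Let $u$ be feasible in \eqref{eq:qp} for the leaf $k$. Every subtree in \eqref{eq:D} takes the value $d_l(u)$ of one of its leaves. So, by \eqref{eq:qp-min} and \eqref{eq:qp-max}, the value $d_k(u)$ is passed up through every node from $k$ to the root. Thus $D(u)=d_k(u)\geq-\alpha(r)$.

(iii) By the distributive law, $M=\max_{\calJ}\min_{k\in\calJ}$, where each set $\calJ$ of leaves arises by keeping all children of each minimum and one child of each maximum. The leaves in $\calJ$ are thus active and pairwise conjoined.

Suppose that \eqref{eq:cbf} fails, and take any $\calJ$. By \eqref{eq:D}, the system $d_k(u)+\alpha(r)\geq0$, $k\in\calJ$, has no solution. Farkas' lemma yields a convex combination $h=\sum_{k\in\calJ}\lambda_kh_k$ with $L_gh(x)=0$ and
\begin{align*}
L_fh(x)+\textstyle\sum_{k\in\calJ}\lambda_k\dot\gamma_{i(k)}(t)+\alpha(r)<0.
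\end{align*}
By Assumption~\ref{ass:joint}, $L_fh(x)=0$ and $x$ is a maximum point of $h$. The first fact and Assumption~\ref{ass:alpha} give $\alpha(r)<\alpha(b_{\min})$, so $r<b_{\min}$. The second gives, for $x'\in\calX$ near $x$,
\begin{align*}
\min_{k\in\calJ}b^k(t,x')\leq\sum_{k\in\calJ}\lambda_kb^k(t,x')\leq\sum_{k\in\calJ}\lambda_kb^k(t,x)=r.
\end{align*}
Taking the maximum over the finitely many $\calJ$ shows that $x$ is a maximum point of $b_0(t,\cdot)$ with value $r<b_{\min}$. This contradicts Assumption~\ref{ass:max}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
It suffices to check Assumption~\ref{ass:joint}. Let $h$ be a convex combination of the $h_k$, so $h$ is concave. If $g(x)$ has rank $n$, then $L_gh(x)=0$ forces $\frac{\partial h}{\partial x}(x)=0$, which gives both conclusions in \eqref{eq:fo}. If $\phi_0$ contains neither $\wedge$ nor $\calU$, then no two leaves are conjoined, and Assumption~\ref{ass:joint} is contained in Assumption~\ref{ass:pred}.
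\end{proof}

\begin{thebibliography}{99}

\bibitem{Maler}
O.~Maler and D.~Nickovic, ``Monitoring temporal properties of continuous signals,'' in \emph{Proc. FORMATS/FTRTFT}, 2004, pp.~152--166.

\bibitem{Lindemann2019}
L.~Lindemann and D.~V. Dimarogonas, ``Control barrier functions for signal temporal logic tasks,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~1, pp.~96--101, 2019.

\bibitem{Lindemann2020}
L.~Lindemann and D.~V. Dimarogonas, ``Barrier function based collaborative control of multiple robots under signal temporal logic tasks,'' \emph{IEEE Transactions on Control of Network Systems}, 2020, arXiv:2102.02609.

\bibitem{Wiltz}
A.~Wiltz and D.~V. Dimarogonas, ``Handling disjunctions in signal temporal logic based control through nonsmooth barrier functions,'' in \emph{Proc. 61st IEEE Conference on Decision and Control}, 2022. Numbering refers to the version with proofs, arXiv:2208.10803.

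\bibitem{Glotfelter}
P.~Glotfelter, J.~Cort\'es, and M.~Egerstedt, ``Nonsmooth barrier functions with applications to multi-robot systems,'' \emph{IEEE Control Systems Letters}, vol.~1, no.~2, pp.~310--315, 2017.

\bibitem{Alyaseen}
M.~Alyaseen, N.~Atanasov, and J.~Cort\'es, ``Safety-critical control of discontinuous systems with nonsmooth safe sets,'' arXiv:2412.15437, 2024.

\bibitem{Ong}
P.~Ong, H.~Lee, T.~G. Molnar, D.~Panagou, and A.~D. Ames, ``Combinatorial control barrier functions: Nested Boolean and $p$-choose-$r$ compositions of safety constraints,'' arXiv:2509.10716, 2025.

\bibitem{Kamaldar}
M.~Kamaldar, ``Deterministic non-smooth safety via dual-algebraic control barrier functions,'' arXiv:2606.25333, 2026.

\bibitem{DeCarli}
N.~De~Carli, G.~Marchesini, and D.~V. Dimarogonas, ``STL-GCS: A planner-controller framework for signal temporal logic via graphs of time-varying convex sets,'' arXiv:2607.19196, 2026.

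\bibitem{Bacciotti}
A.~Bacciotti and F.~Ceragioli, ``Nonpathological Lyapunov functions and discontinuous Carath\'eodory systems,'' \emph{Automatica}, vol.~42, no.~3, pp.~453--458, 2006.

\bibitem{DellaRossa}
M.~Della~Rossa, A.~Tanwani, and L.~Zaccarian, ``Max-min Lyapunov functions for switched systems and related differential inclusions,'' arXiv:2006.07227, 2020.

\bibitem{Cohen}
M.~H. Cohen, E.~Lavretsky, and A.~D. Ames, ``Compatibility of multiple control barrier functions for constrained nonlinear systems,'' arXiv:2509.04220, 2025.

\bibitem{Schrijver}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
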